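# Algebraic Loops in Anti-windup-like Compensation of Input Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies discrete-time linear control systems with uniformly quantized input in which the quantization error is fed back to the controller output. This creates a discontinuous algebraic loop. We determine all gains for which the loop always has exactly one solution. For quantizers that truncate toward zero, they are the strictly triangular matrices, up to a reordering of the channels. If some channels round to the nearest level, a unimodular factor is also allowed, which extends Hajós's theorem on cube tilings. For truncating quantizers we also study existence without uniqueness. It is coNP-hard to decide, but it holds near an explicit gain with a guaranteed error bound. Giving up uniqueness can be necessary. For an exponentially unstable plant with a stabilizing controller and two parallel actuators with incommensurate steps, the attractor can be made arbitrarily small, but not by a loop with unique solutions.

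**Keywords:** Quantized control, anti-windup-like compensation, algebraic loops, well-posedness, tilings.

## 1. Introduction

### 1.1 Background and motivation

A static anti-windup compensator has two outputs. One corrects the controller state and the other corrects the controller output; see Zaccarian and Teel (2011). The second creates an algebraic loop, which is well understood for saturation. The equation $u=y+F(\operatorname{sat}(u)-u)$ has a unique solution for every $y$ if and only if all principal minors of $I+F$ are positive (Hu et al., 2006). In particular, every small gain $F$ is admissible. More recent well-posedness results concern Lur'e systems with feedthrough (Guiver and Logemann, 2025) and implicit neural controllers (Calafiore and El Ghaoui, 2026).

Error feedback is also used against input quantization; see, e.g., Azuma and Sugie (2008) and Sofrony and Turner (2015). Alsamadi, Ferrante and Tarbouriech (2022) feed the quantization error to the controller state in order to shrink the closed-loop attractor. They leave the output correction to future work, since the theory for saturation does not cover the resulting discontinuous loop. We ask which such loops are well posed, and whether anything is lost by requiring well-posedness.

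The closest results come from other fields. In econometrics, simultaneous equations with binary outcomes are known to have unique solutions only when they are recursive; see Heckman (1978), Schmidt (1981), and the discussion in Chesher and Rosen (2012). In geometry, Hajós (1942) classified the lattice tilings by cubes, and Frijio (2026) gives a quantitative version. Neither theory covers the quantizer of Alsamadi et al. It has infinitely many levels, and its dead zone breaks the lattice symmetry.

### 1.2 Contributions

We consider $m$ uniform quantizers of unbounded range. They truncate toward zero unless stated otherwise.

Our main result is that the loop is well posed if and only if its gain is *acyclic*, that is, strictly triangular after a reordering of the channels. Every other gain fails inside an explicit box around the origin (Theorem 1). We then classify the well-posed gains for every mixture of truncating and rounding channels (Theorem 2). That proof uses Hajós's theorem, which is equivalent to the case where all channels round.

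Existence of solutions alone is coNP-hard to decide, even for arbitrarily small gains (Theorem 3). We nevertheless construct gains for which solutions always exist. Among all gains with this property, their worst-case error is optimal up to a factor $m$ and an arbitrarily small additive term (Theorem 4). Finally, for exponentially unstable plants, we bound from below the size of the attractor under every well-posed loop and every linear controller (Theorem 5). These two results yield plants for which uniqueness costs an unbounded factor (Corollary 1).

Section 2 formulates the problems, and Section 3 analyzes the loop. Section 4 treats design and its limits. Section 5 gives two examples, and Section 6 concludes. Appendix A contains a definition and the two classical theorems that we use.

### 1.3 Notation

The vectors $e_i$ form the standard basis, and $\mathbf 1$ is the all-ones vector. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, and $\|\cdot\|_\infty$ is the matrix norm induced by the latter. For $W\succeq0$, we set $|v|_W=(v^\top Wv)^{1/2}$. The spectral radius of $A$ is $\rho(A)$, and $1_{\mathcal P}$ is the indicator function of $\mathcal P$. A matrix is unimodular if it has integer entries and determinant $\pm1$. "Almost every" refers to Lebesgue measure.

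## 2. Problem Statement

Consider the plant and compensated controller

$$
\begin{aligned}
x_p^+&=A_px_p+B_p\,\mathrm q(u), & y_p&=C_px_p,\\
x_c^+&=A_cx_c+B_cy_p+E\psi(u), & u&=C_cx_c+D_cy_p+F\psi(u),
\end{aligned}
$$

where $u\in\mathbb R^m$, $\psi(u)=\mathrm q(u)-u$, and

$$
\mathrm q(u)_i=\operatorname{sign}(u_i)\lfloor|u_i|\rfloor .
$$

The compensator of Alsamadi et al. (2022) is the case $F=0$. Taking unit steps loses no generality. If the steps are the entries of a diagonal matrix $\Theta$, rescaling $u$ replaces $B_p,C_c,D_c,E,F$ by $B_p\Theta,\Theta^{-1}C_c,\Theta^{-1}D_c,E\Theta,\Theta^{-1}F\Theta$. All statements refer to these rescaled matrices.

With $x=(x_p,x_c)$ and $M:=I+F$, the closed loop is

$$
x^+=\underbrace{\begin{bmatrix}A_p+B_pD_cC_p&B_pC_c\\ B_cC_p&A_c\end{bmatrix}}_{A_{CL}}x+\begin{bmatrix}B_pM\\ E\end{bmatrix}\psi(u). \tag{1}
$$

Here $u$ solves the algebraic loop

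$$
u=y+F\psi(u) \tag{2}
$$

with $y=C_cx_c+D_cC_px_p$.

We call $F$ *solvable* if (2) has a solution for every $y\in\mathbb R^m$, and *well posed* if it has exactly one for every $y$. We call $F$ *acyclic* if $\Pi^\top F\Pi$ is strictly lower triangular for some permutation matrix $\Pi$. Acyclic gains are well posed, because the entries of $u$ can be computed one after another.

**Problem 1.** Determine which gains $F$ are well posed, and whether solvability can be tested efficiently. ⋄

**Problem 2.** Given a closed set $\mathcal U\ni0$, find $E$ and a solvable $F$ such that some compact set $\mathcal S$ with $0\in\mathcal S\subset\mathcal U$ is uniformly globally finite-time attractive (UGFTA; see Definition 1) for (1). ⋄

**Remark 1.** A Lyapunov analysis of (1) is not enough. For $F=-I$ and $E=0$ the error disappears from (1), but (2) becomes $\mathrm q(u)=y$, which has no solution for almost every $y$. ⋄

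## 3. Main results

Write $k=\mathrm q(u)$ and $r=u-k$. Solutions to (2) correspond one-to-one to pairs $(k,r)\in\mathbb Z^m\times\mathbb R^m$ such that

$$
y=k+Mr,\qquad |r_i|<1\ \text{ and }\ k_ir_i\ge0\quad\text{for all } i. \tag{3}
$$

Let $N(y)$ be the number of solutions, and let $f_i=Fe_i$ be the columns of $F$.

We use the following observation twice. If $f_i=0$, then $u_i$ does not enter the other equations in (2), and the $i$th equation determines it. Hence deleting channel $i$ does not change the number of solutions.

### 3.1 Well-posedness

For $n\in\mathbb Z^m$, let $\chi(n)_i=1$ if $n_i<0$ and $\chi(n)_i=0$ otherwise. Set

$$
d(n)=n-F\chi(n),\qquad \mathcal P=M[0,1)^m .
$$

**Lemma 1.** If $M$ is singular, then $N=0$ almost everywhere. Otherwise, for almost every $y$,

$$
N(y)=\sum_{n\in\mathbb Z^m}1_{\mathcal P}(y-d(n)). \tag{4}
$$

*Proof.* Let $u=n+t$ with $n\in\mathbb Z^m$ and $t\in(0,1)^m$. Then $k=n+\chi(n)$ and $r=t-\chi(n)$, so $k+Mr=d(n)+Mt$. The remaining points $u$ form a null set. Its image is null, because $u\mapsto k+Mr$ has countably many affine pieces. Both claims follow. ∎

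**Theorem 1.** The following are equivalent:

1. $F$ is well posed.
2. $N$ is almost everywhere equal to a positive constant on the box
$$\mathcal Y_F=\Big\{y: |y_i|\le 1+\sum\nolimits_j|F_{ij}|\ \text{ for all } i\Big\}.$$
3. $F$ is acyclic.

*Proof.* Only 2 ⇒ 3 needs proof. By Lemma 1, $M$ is nonsingular. The sum in (4) is locally finite. For $\epsilon\in\{0,1\}^m$, shifting its index gives

$$
N(y-\epsilon)=\sum_n1_{\mathcal P}\big(y-n+F\chi(n-\epsilon)\big).
$$

Multiply by $(-1)^{\mathbf 1^\top\epsilon}$ and sum over $\epsilon$. If $n_i\ne0$, then $\chi(n-\epsilon)$ does not depend on $\epsilon_i$. The terms with $n\neq0$ therefore cancel in pairs. Since $\chi(-\epsilon)=\epsilon$, we obtain, almost everywhere,

$$
\sum_\epsilon(-1)^{\mathbf 1^\top\epsilon}N(y-\epsilon)=\sum_\epsilon(-1)^{\mathbf 1^\top\epsilon}1_{\mathcal P}(y+F\epsilon). \tag{5}
$$

The right side is zero unless $y=Mt-F\epsilon'$ for some $t\in[0,1)^m$ and $\epsilon'\in\{0,1\}^m$. For such $y$, all the points

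$$
y-\epsilon=(t-\epsilon)+F(t-\epsilon')
$$

lie in $\mathcal Y_F$. By item 2, the left side vanishes for almost every such $y$. Thus the right side of (5) vanishes almost everywhere in $\mathbb R^m$.

Integrating it against $e^{-\xi^\top y}$ gives

$$
\Big(\int_{\mathcal P}e^{-\xi^\top p}\,dp\Big)\prod_{i=1}^m\big(1-e^{\xi^\top f_i}\big)=0\qquad\text{for all }\xi\in\mathbb R^m .
$$

The integral is positive, so every $\xi$ is orthogonal to some $f_i$. Finitely many proper subspaces cannot cover $\mathbb R^m$. Hence $f_i=0$ for some $i$.

This settles the case $m=1$. For $m>1$, delete channel $i$ to obtain a gain $F'$. The box $\mathcal Y_{F'}$ is the projection of $\mathcal Y_F$, so $F'$ satisfies item 2 by Fubini's theorem. By induction, $F'$ is acyclic. Placing channel $i$ last shows that $F$ is acyclic. ∎

In particular, $F=0$ is the only well-posed gain for a single-input plant.

### 3.2 Truncating and rounding channels

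In this subsection only, the channels are split into two sets $\mathcal T$ and $\mathcal R$. Those in $\mathcal T$ truncate, and those in $\mathcal R$ use $\mathrm q(u)_i=\lfloor u_i+\frac12\rfloor$. For $i\in\mathcal R$, the constraint in (3) becomes $r_i\in[-\frac12,\frac12)$.

Let $\mathcal Z$ be the set of integer vectors that vanish on $\mathcal T$. Let $\mathcal G$ be the group of unimodular matrices $U$ with $e_i^\top U=e_i^\top$ for all $i\in\mathcal T$.

The pieces $d(n)+\mathcal P$ need not form a lattice arrangement. In the next proof we repeat the dead zones periodically and add one dimension per truncating channel. This produces a lattice tiling.

**Lemma 2.** If $F$ is well posed, then $M$ is nonsingular and $f_i\in\mathcal Z$ for some $i$.

*Proof.* Redefine $\chi(n)_i=0$ for $i\in\mathcal R$, and let $o=\frac12\sum_{i\in\mathcal R}e_i$. For $u+o=n+t$ with $t\in(0,1)^m$, we have $k+Mr=d(n)+Mt-Mo$. As in Lemma 1, it follows that $M$ is nonsingular and

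$$
\sum_n1_{\mathcal P}(y-d(n))=1\quad\text{for almost every } y. \tag{6}
$$

*Step 1: periodization.* Let $a=\|F\|_\infty$, and let $L>a$ be a large integer. Let $\Gamma$ be generated by the vectors $Le_i+f_i$, $i\in\mathcal T$, and $e_i$, $i\in\mathcal R$. A combination of these vectors with coefficients $z_i$ has maximum norm at least $(L-a)|z_i|$ for every $i\in\mathcal T$. Hence $\Gamma$ is a full-rank lattice and

$$
|\gamma|_\infty\ge L-a\qquad\text{for all }\gamma\in\Gamma\setminus\mathcal Z. \tag{7}
$$

Define

$$
\tilde d(n)=n+\sum_{i\in\mathcal T}\lfloor n_i/L\rfloor f_i,\qquad \tilde N(y)=\sum_n1_{\mathcal P}(y-\tilde d(n)).
$$

Dividing each $n_i$, $i\in\mathcal T$, by $L$ with remainder $l_i$ gives

$$
\tilde N(y)=\sum_{\gamma\in\Gamma}\ \sum_{l\in\{0,\dots,L-1\}^{\mathcal T}}1_{\mathcal P}\Big(y-\gamma-\sum_{i\in\mathcal T}l_ie_i\Big). \tag{8}
$$

So $\tilde N$ is $\Gamma$-periodic. Every point is congruent modulo $\Gamma$ to some $y$ with $|y|_\infty\le(L+a)/2$. If such a $y$ lies in $d(n)+\mathcal P$ or in $\tilde d(n)+\mathcal P$, then

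$$
(1-a/L)\,|n|_\infty\le (L+a)/2+2a+1 .
$$

For large $L$ this forces $|n|_\infty<L$, and then $\tilde d(n)=d(n)$. By (6), $\tilde N=1$ almost everywhere.

*Step 2: lifting.* In $\mathbb R^m\times\mathbb R^{\mathcal T}$, consider the parallelepiped

$$
\hat{\mathcal P}=\Big\{\Big(p+\sum_{i\in\mathcal T}\sigma_ie_i,\ \sigma\Big): p\in\mathcal P,\ \sigma\in[0,L)^{\mathcal T}\Big\}.
$$

By (8), its translates by $\Gamma\times\mathbb Z^{\mathcal T}$ cover a point $(y,h)$ with $h\in[0,1)^{\mathcal T}$ exactly $\tilde N(y-\sum_ih_ie_i)$ times. They therefore form a lattice tiling. By Hajós's theorem (Lemma 3), an edge vector of $\hat{\mathcal P}$ belongs to the lattice. Thus $Le_i\in\Gamma$ for some $i\in\mathcal T$, or $Me_i\in\Gamma$ for some $i$.

*Step 3: conclusion.* Take $L>2a+1$. In the first case $f_i\in\Gamma$, and (7) gives $f_i\in\mathcal Z$.

In the second case (7) gives $Me_i\in\mathcal Z$. If $i\in\mathcal T$, then $(k,r)=(0,e_i/2)$ and $(k,r)=(Me_i,-e_i/2)$ are two solutions for $y=Me_i/2$, which is impossible. So $i\in\mathcal R$, and $f_i=Me_i-e_i\in\mathcal Z$. ∎

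**Theorem 2.** The gain $F$ is well posed if and only if

$$
I+F=U(I+F_0)\qquad\text{for some }U\in\mathcal G\text{ and some acyclic }F_0 .
$$

*Proof.* The constraints on $r$ involve only the entries $k_i$ with $i\in\mathcal T$, and every $U\in\mathcal G$ preserves those entries. Hence $(k,r)$ is a solution for $(M,y)$ if and only if $(Uk,r)$ is a solution for $(UM,Uy)$. Well-posedness is therefore invariant under $M\mapsto UM$, which proves sufficiency.

For necessity we use induction on $m$, the case $m=0$ being empty. Take $i$ from Lemma 2. We first find $U\in\mathcal G$ with $Ue_i=Me_i$.

If $i\in\mathcal T$, take $U=I+f_ie_i^\top$. It belongs to $\mathcal G$ because $f_i\in\mathcal Z$ and $e_i^\top f_i=0$.

If $i\in\mathcal R$, then $Me_i$ is a nonzero element of $\mathcal Z$. Suppose that $Me_i=lz$ with $z\in\mathcal Z$ and an integer $l\ge2$. Then $(0,(\frac1l-\frac12)e_i)$ and $(z,-\frac12e_i)$ are solutions for the same $y$, which is impossible. So $Me_i$ is primitive and extends to a basis of $\mathcal Z$. This provides $U$, acting as the identity on the coordinates in $\mathcal T$.

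Now $U^{-1}M-I$ is well posed and has zero $i$th column. Place channel $i$ last, delete it, and apply the induction hypothesis. For some row $v^\top$, we get

$$
U^{-1}M=\begin{bmatrix}U'(I+F_0')&0\\ v^\top&1\end{bmatrix}
=\begin{bmatrix}U'&0\\0&1\end{bmatrix}\left(I+\begin{bmatrix}F_0'&0\\ v^\top&0\end{bmatrix}\right).
$$

The first factor on the right belongs to $\mathcal G$, and the last matrix is acyclic. ∎

### 3.3 Solvability

From now on, all channels truncate. For saturation, existence follows from Brouwer's theorem whenever $M$ is nonsingular, while well-posedness is coNP-complete by Coxson (1994). For quantization the roles are reversed: well-posedness is decided by a graph search, and existence is hard.

The reduction below adapts the encoding of satisfiability by paths that avoid forbidden pairs (Gabow et al., 1976).

**Theorem 3.** For every fixed $\varepsilon>0$, deciding whether a rational matrix $F$ with $\|F\|_\infty\le\varepsilon$ is solvable is coNP-hard.

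*Proof.* Given a 3-CNF formula, build a directed graph with the following layers, in order:

- a source;
- for each variable, a layer containing its two literals;
- two single-node layers, $\{\alpha\}$ and $\{\omega\}$;
- for each clause, a layer with one node per literal occurring in it;
- a sink.

Join every node to all nodes of the next layer. Also join each literal in a variable layer to every occurrence of its negation in a clause layer. The edge $\alpha\to\omega$ is negative, and all other edges are positive.

Call a path *chordless* if no edge joins two nonconsecutive nodes of the path. A source-to-sink path through the negative edge visits every layer. It thus selects an assignment and one literal from each clause. It is chordless exactly when all the selected literals are true. Hence a chordless source-to-sink path through the negative edge exists if and only if the formula is satisfiable.

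Number the nodes $1,\dots,m$ layer by layer, and fix a rational $\eta$ with $0<\eta\le\min\{1,\varepsilon\}/2$. Set $G_{ij}=\pm\eta2^{-j}$ for each edge $j\to i$, with the sign of that edge. Set $G_{1m}=\eta2^{-m}$, and let all other entries be zero. Then $\|G\|_\infty<\eta$. The matrix $F=(I-G)^{-1}-I$ is computable in polynomial time and satisfies $\|F\|_\infty\le\varepsilon$. With $w=(I-G)y$, the loop is equivalent to

$$
k=\mathrm q(w+Gk). \tag{9}
$$

Given $\kappa\in\mathbb Z$, put $k_1=\kappa$ and compute $k_2,\dots,k_m$ successively from (9). Define $g(\kappa)=\mathrm q(w_1+G_{1m}k_m)$. Solutions to (9) correspond to fixed points of $g$.

Let $\Delta_i$ be the change in $k_i$ when $\kappa$ increases by one. Changing the argument of $\mathrm q$ by less than one changes its value by at most one. By induction, $|\Delta_i|\le1$ for all $i$, and $|g(\kappa+1)-g(\kappa)|\le1$.

*Suppose that the formula is unsatisfiable.* If $i>1$ and $\Delta_i\neq0$, let $j$ be the least predecessor of $i$ with $\Delta_j\ne0$. Its weight exceeds the sum of the later weights in absolute value, so $\Delta_i=\operatorname{sign}(G_{ij})\Delta_j$.

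If $\Delta_m=-1$, following these predecessors back from the sink gives a path from the source through the negative edge. The path is chordless by the minimality of each $j$, a contradiction. Hence $g$ is nondecreasing for every $w$.

Since $|\mathrm q(v)|\le|v|$, the map $g$ sends $\{-L,\dots,L\}$ into itself for any integer $L\ge2|w|_\infty$. It therefore has a fixed point, and $F$ is solvable.

*Suppose that the formula is satisfiable.* Take a chordless source-to-sink path through the negative edge, and close it into a cycle with $m\to1$. Set $w_i=1-G_{ij}/2$ for each edge $j\to i$ of the cycle, and $w_i=0$ off the cycle.

For $\kappa\in\{0,1\}$, induction on $i$ shows that $k_i=0$ off the cycle. Along the cycle, $k_i=k_j$ across a positive edge, and $k_i=1-k_j$ across the negative one. Thus $g(0)=1$ and $g(1)=0$. The function $g(\kappa)-\kappa$ is nonincreasing, so it has no zero. Hence $F$ is not solvable. ∎

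## 4. Compensator design and optimization aspects

Problem 2 does not require uniqueness, provided that the bound holds for every choice of solution. In this section we construct solvable gains directly and compare them with the well-posed ones.

### 4.1 Optimization

Given $W\succeq0$, define

$$
\varrho_W(F)=\max_{|r|_\infty\le1}|Mr|_W,\qquad \mu_W=\sup_{y\in\mathbb R^m}\ \inf_{k\in\mathbb Z^m}|y-k|_W .
$$

By (3), $\varrho_W(F)$ is the supremum of the actuation error $|\mathrm q(u)-y|_W$ over all $y$ and all solutions $u$. The number $\mu_W$ is the covering radius of $\mathbb Z^m$.

The difficulty in making $\varrho_W(F)$ small lies in the sign constraints $k_ir_i\ge0$. To meet them, we borrow the choice of signs in Bang's (1951) solution of the plank problem. We combine it with a matrix square root, as in Ball (1991).

**Theorem 4.** Let $W\succ0$ and $c>2\sqrt m\,\mu_W$. Set

$$
D=\operatorname{diag}\big(\sqrt{(W^{-1})_{ii}}\big),\qquad S=(D^{-1}W^{-1}D^{-1})^{1/2},\qquad F_c=-I-cDS .
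$$

Then $\varrho_W(F_c)=c\sqrt m$, and every gain in a neighborhood of $F_c$ is solvable. Moreover, for every $W\succeq0$,

$$
2\mu_W\ \le\ \inf_{F\text{ solvable}}\varrho_W(F)\ \le\ 2m\,\mu_W. \tag{10}
$$

*Proof.* Let $K=cDS$, so that $M=-K$. Since $DWD=S^{-2}$, we have $K^\top WK=c^2I$. This gives $\varrho_W(F_c)=c\sqrt m$.

The matrix $S^2$ has unit diagonal, so its eigenvalues are at most $m$. Hence $S\succeq S^2/\sqrt m$, and $S_{ii}\ge1/\sqrt m$.

Given $y$, let $s\in\{-1,1\}^m$ maximize $s^\top D^{-1}y+\frac c4s^\top Ss$. Comparing $s$ with the vector obtained by flipping $s_i$ gives

$$
s_i\big(D^{-1}y+\tfrac c2Ss\big)_i\ \ge\ \tfrac c2S_{ii}\ >\ \mu_W .
$$

Thus $z=y+\frac12Ks$ satisfies $s_iz_i>D_{ii}\mu_W$ for all $i$.

Choose $k\in\mathbb Z^m$ with $|k-z|_W\le\mu_W$. The Cauchy–Schwarz inequality gives $|k_i-z_i|\le D_{ii}\mu_W$, so $s_ik_i>0$. Now let

$$
r=K^{-1}(k-y)=\tfrac12s+K^{-1}(k-z).
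$$

The last term has Euclidean norm at most $\mu_W/c<\frac12$. Therefore

$$
s_ir_i\in\big[\tfrac12-\tfrac{\mu_W}c,\ \tfrac12+\tfrac{\mu_W}c\big]\subset(0,1),
$$

and $(k,r)$ satisfies (3). This interval does not depend on $y$. So for all $K'$ close enough to $K$, the pair $(k,K'^{-1}Kr)$ satisfies (3) with $M=-K'$. This proves the first claim and, for $W\succ0$, the upper bound in (10).

For singular $W$, apply that bound to $W_\varepsilon=W+\varepsilon I$ and note that $\varrho_W\le\varrho_{W_\varepsilon}$. The functions $y\mapsto\inf_k|y-k|_{W_\varepsilon}$ are continuous and periodic. As $\varepsilon\downarrow0$, they decrease pointwise to the corresponding continuous function for $W$. By Dini's theorem, $\mu_{W_\varepsilon}\to\mu_W$.

For the lower bound, let $F$ be solvable and $y\in\mathbb R^m$. Choose $n\in\mathbb Z^m$ so that all entries of $y+n+\frac12M\mathbf 1$ exceed $\|M\|_\infty$. A solution $(k,r)$ at this point has $k_i>0$ for all $i$, so $r\in[0,1)^m$. Then

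$$
|y+n-k|_W=|M(r-\tfrac12\mathbf 1)|_W\le\tfrac12\varrho_W(F).
$$

Hence $\mu_W\le\frac12\varrho_W(F)$. ∎

The proof finds a solution by a search over signs and a closest-vector computation. We do not claim that this is efficient for large $m$.

### 4.2 Compensator design

Suppose that $\rho(A_{CL})<1$. Choose $P\succ0$ and $\lambda\in(0,1)$ with $A_{CL}^\top PA_{CL}\preceq\lambda^2P$, and partition $P$ according to $(x_p,x_c)$.

**Proposition 1.** Let $F$ be solvable, and set

$$
E=-P_{22}^{-1}P_{12}^\top B_pM,\qquad W=B_p^\top\big(P_{11}-P_{12}P_{22}^{-1}P_{12}^\top\big)B_p . \tag{11}
$$

Then $\{x:|x|_P\le\kappa\}$ is UGFTA for (1) whenever $\kappa>\varrho_W(F)/(1-\lambda)$.

*Proof.* Maximal solutions are complete because $F$ is solvable. Completing the square gives $|(B_pM\psi,E\psi)|_P=|M\psi|_W$. Hence every solution satisfies $|x^+|_P\le\lambda|x|_P+\varrho_W(F)$, and so

$$
|x(j)|_P\le\lambda^j|x(0)|_P+\frac{\varrho_W(F)}{1-\lambda}.
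$$

The claim follows. ∎

**Remark 2.** If uniqueness is required and $W\succ0$, Theorem 1 reduces the minimization of $\varrho_W$ to the choice of a channel order. For a fixed order, write $W=T^\top\operatorname{diag}(\pi_i)T$ with $T$ unit lower triangular. Averaging over $r\in\{-1,1\}^m$ shows that every strictly lower triangular $F$ satisfies

$$
\varrho_W(F)^2\ge\operatorname{trace}(M^\top WM)\ge\sum_i\pi_i .
$$

Equality holds for $F=T^{-1}-I$. This is the nearest-plane rule of Babai (1986), with truncation in place of rounding. ⋄

### 4.3 Limits of well-posed compensators

The next bound applies to every compact UGFTA set, not only to ellipsoidal estimates. The order of the controller is arbitrary, so dynamic linear compensators are included. Define

$$
\begin{aligned}
\delta_0&=\min\{|B_pk|: k\in\{-1,0,1\}^m,\ k\ne0\},\\
\delta_1&=\inf\{|B_pk|: k\in\mathbb Z^m\setminus\{0\},\ \text{the first nonzero entry of }k\text{ is }\pm1\}.
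\end{aligned}
$$

**Theorem 5.** Suppose that $\rho(A_p)>1$ and that $F$ is well posed. Number the channels so that $F$ is strictly lower triangular. For any $A_c,B_c,C_c,D_c,E$, the projection onto $x_p$ of every compact UGFTA set has diameter at least $\delta_1$. If $F=0$, its diameter is at least $\delta_0$.

*Proof.* The numbering exists by Theorem 1. Let $\mathcal S$ be compact and UGFTA, and choose a real vector $v$ with $A_p^jv$ unbounded. Consider the solutions from $(\sigma v,0)$, $\sigma\in[0,1]$. All of them lie in $\mathcal S$ from some time $J$ on.

List the quantizer outputs as $k_1(0),\dots,k_m(0),k_1(1),\dots$, regarded as functions of $\sigma$. If all outputs preceding $k_i(j)$ are constant on an interval, then $x(j)$ and $u_i(j)$ are affine on it. Consequently, $k_i(j)$ is constant on a subinterval of positive length. After finitely many restrictions, we obtain an interval $\mathcal I$ of positive length on which $k(0),\dots,k(J)$ are constant.

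Not all outputs are constant on $\mathcal I$. Otherwise two plant trajectories would differ by $(\sigma-\sigma')A_p^jv$ for all $j$, contradicting the boundedness of $\mathcal S$. Let $k_i(j)$ be the first output that is not constant. Then $j>J$, and $x(j)$ and $u_i(j)$ are affine on $\mathcal I$.

There are thus arbitrarily close points $\sigma,\sigma'\in\mathcal I$ at which $k_i(j)$ differs by $\pm1$. This is the first nonzero entry of the difference $\Delta$ between the two values of $k(j)$. At time $j+1$ both states lie in $\mathcal S$, and their plant components differ by

$$
B_p\Delta+O(|\sigma-\sigma'|).
$$

This proves the bound $\delta_1$. If $F=0$, every entry of $u(j)$ is affine on $\mathcal I$. Then $\Delta\in\{-1,0,1\}^m$ for close enough $\sigma,\sigma'$, which gives $\delta_0$. ∎

**Corollary 1.** Suppose that $\rho(A_{CL})<1$ and that the row space of $B_p$ contains no nonzero integer vector. Then Problem 2 has a solution for every closed neighborhood $\mathcal U$ of the origin. If also $m=2$ and $\rho(A_p)>1$, then for all sufficiently small $\mathcal U$ it has no solution with a well-posed $F$.

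*Proof.* The matrix $W$ in (11) has the same kernel as $B_p$. By Kronecker's theorem (Lemma 4), $\mathbb Z^m+\ker W$ is dense, so $\mu_W=0$. Theorem 4 and Proposition 1 give the first claim.

Under the additional assumptions, $B_p\neq0$, since otherwise $\rho(A_{CL})\ge\rho(A_p)$. Hence $B_p=b\,[\,1\ \ \beta\,]$ with $b\ne0$ and $\beta$ irrational. The sets $1+\beta\mathbb Z$ and $\beta+\mathbb Z$ are closed and do not contain zero. So $\delta_1>0$ for both channel orders, and Theorem 5 applies. ∎

The hypothesis on the row space holds for almost every $B_p$ with more columns than rows.

## 5. Numerical Examples

The first example shows how a gain that is admissible for saturation fails for quantization. The second separates the three classes of compensators. Both can be checked by hand.

**Example 1.** Let

$$
F=\begin{bmatrix}0&1/2\\-1/2&0\end{bmatrix},\qquad y=(5/4,\ 3/4).
$$

All principal minors of $I+F$ are positive. A solution to (2) would satisfy $|k-y|_\infty<3/2$ and

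$$
u=(0.7+0.2k_1+0.4k_2,\ \ 1.1-0.4k_1+0.2k_2).
$$

The first condition gives $k\in\{0,1,2\}^2$. Then $u_1,u_2<2$, so $k\in\{0,1\}^2$. On this set, the map $k\mapsto\mathrm q(u)$ is the cycle

$$
(0,0)\to(0,1)\to(1,1)\to(1,0)\to(0,0).
$$

Hence the loop has no solution.

**Example 2.** Let $\delta=\sqrt{26}-5\approx0.099$. Consider the plant and static deadbeat controller

$$
x_p^+=2x_p+\mathrm q(u_1)+\sqrt{26}\,\mathrm q(u_2),\qquad y=\frac2\delta\begin{bmatrix}5\\-1\end{bmatrix}x_p .
$$

The closed loop is $x_p^+=-B_pMr$. Here $\delta_0=1$, and the smaller of the two values of $\delta_1$ is $\delta$.

Take first the acyclic gain whose only nonzero entry is $F_{12}=-5$. Then $u_1=-5k_2$ is an integer, so $r_1=0$ and $x_p^+=-\delta r_2$.

Next take $F=-I-K$, with the unimodular matrix

$$
K=\begin{bmatrix}51&-515\\-10&101\end{bmatrix},\qquad B_pK=\begin{bmatrix}\delta^2&\delta^3\end{bmatrix}.
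$$

Every solution satisfies $|x_p^+|<\delta^2+\delta^3$. To check solvability, write $y=n+Mt$ with $n\in\mathbb Z^2$ and $t\in[0,1)^2$. Look for $r=t-\epsilon$ and $k=n-K\epsilon$, where $\epsilon\in\{0,1\}^2$ obeys

$$
\begin{aligned}
\epsilon_1=1&\iff t_1>0\ \text{ and }\ n_1+515\epsilon_2<0,\\
\epsilon_2=1&\iff t_2>0\ \text{ and }\ n_2+10\epsilon_1<0 .
\end{aligned}
$$

Both rules are nonincreasing in the other variable. Their composition is a nondecreasing self-map of $\{0,1\}$, so it has a fixed point. The resulting pair satisfies (3).

| Output correction | Lower bound on the attractor diameter, for all linear controllers | Diameter achieved above |
|---|---|---|
| None ($F=0$) | $1$ | — |
| Well posed | $\delta\approx0.099$ | $2\delta\approx0.198$ |
| Solvable | $0$ (the infimum, by Corollary 1) | $2(\delta^2+\delta^3)\approx0.022$ |

By Theorem 2, the last gain would be well posed if both channels rounded. Its accuracy comes from large inputs that nearly cancel, so it needs a wide actuator range and precise knowledge of $B_p$.

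## 6. Conclusion

This paper classified the well-posed algebraic loops for truncating and rounding uniform quantizers. Under truncation, the channels of a well-posed loop can always be quantized one after another. Loops that merely have solutions are hard to recognize, but useful ones can be constructed. For the unstable two-input plants of Corollary 1, only loops with nonunique solutions give arbitrarily small attractors.

We have not determined whether the factor $m$ in (10) can be reduced. Bounding the actuator range needed for a prescribed attractor size is also left open.

## Appendix A. Auxiliary results and definitions

### A.1 Discrete-time systems

A solution to (1) is a finite or infinite sequence $x(0),x(1),\dots$ obtained by choosing, at each step, any solution $u$ to (2). It is maximal if it cannot be extended, and complete if it is infinite. The next definition adapts that of Alsamadi et al. (2022) to nonunique solutions.

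**Definition 1.** A compact set $\mathcal S$ is UGFTA for (1) if both of the following hold:

- All maximal solutions are complete.
- For every bounded set of initial states, there is $J$ such that every maximal solution from that set satisfies $x(j)\in\mathcal S$ for all $j\ge J$. ⋄

### A.2 Lattices

The first result is Hajós's theorem for cubes, after a linear change of coordinates.

**Lemma 3** (Hajós, 1942). Let $v_1,\dots,v_n$ be a basis of $\mathbb R^n$, and let $\Gamma$ be a full-rank lattice. Suppose that the translates of $\{\sum_it_iv_i:t\in[0,1)^n\}$ by $\Gamma$ cover almost every point exactly once. Then $v_i\in\Gamma$ for some $i$. ⋄

**Lemma 4** (Kronecker; see Cassels, 1957, Chapter III). Let $V\subset\mathbb R^m$ be a subspace. Then $\mathbb Z^m+V$ is dense in $\mathbb R^m$ if and only if $V^\perp\cap\mathbb Z^m=\{0\}$. ⋄
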